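# Rounding errors in Dodgson's algorithm over the real and complex numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dodgson's condensation is examined in floating-point arithmetic with relative precision $\varepsilon$, without overflow or underflow. Step-by-step error bounds for it grow exponentially with the order $n$. We show that the true errors only add up. For a nonsingular matrix with nonzero interior connected minors, and for $\varepsilon$ below a stated threshold, the computed determinant is the exact determinant of a matrix at relative distance $O(n\Gamma\varepsilon)$. Here $\Gamma$ is the sum of explicit growth factors of the divisors. When all connected minors are nonzero, we also bound the error of Dodgson's solution of a linear system.

Consequently, with high probability the algorithm loses only $O(\log n)$ digits on real matrices with independent entries of bounded density and second moment, and on random Hankel and Toeplitz matrices of the same kind. After two random rotations, its relative error on any nonsingular real matrix $A$ is with high probability at most $n^{O(1)}\operatorname{cond}(A)\,\varepsilon$, provided this number is at most 1. The underlying theorem applies to every sequence of three-term exchanges in non-crossing families of minors.

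## 1. Introduction

Several methods for solving linear systems compute minors of the coefficient matrix from other minors by exact divisions. Malashonok [3] compares the running times of four of them: Dodgson's method [1], Bareiss's method [2] and two of his own. In one of the settings of [3], every real coefficient occupies a single machine word. The divisions are then no longer exact, and one has to know how much of the answer survives. We study this question for matrices of numbers.

Three of the four methods are rescaled forms of elimination. The rounding errors of Gaussian elimination are well understood [4], also without pivoting for randomly perturbed [5] and randomly rotated [6] matrices. The analysis rests on the fact that an error in a reduced matrix can be regarded as an error in the input.

For Dodgson's method this argument is not available. Two early consecutive layers of its table contain about $2n^2$ numbers, so after rounding they are in general not the minors of any $n\times n$ matrix. The method is generally considered unstable; see Schmidt's qualitative study [7]. We know of no earlier bound for its rounding errors over $\mathbb R$ that is subexponential in $n$.

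The closest earlier work is $p$-adic. Robbins [8] conjectured that the loss of precision in $p$-adic condensation is at most the largest valuation of a divisor. Kedlaya and Propp [9] proved the analogue for number friezes, and Buhler and Kedlaya announced further results [10]. These statements concern a non-archimedean metric, in which small errors do not accumulate under addition. They give no bound over $\mathbb R$.

Let
$$Ax=a,\qquad A\in\mathbb F^{n\times n},\quad a\in\mathbb F^n,\quad n\ge2, \tag{1}$$
be a system over $\mathbb F=\mathbb R$ or $\mathbb C$. We use the Euclidean and spectral norms. The extreme singular values of $A$ are $\sigma_1\ge\sigma_n$, and $\operatorname{cond}(A)=\sigma_1/\sigma_n$. The letters $c$ and $C$ denote positive absolute constants, respectively small and large, which may change from one statement or line to the next.

The *block* $(k,i,j)$, where $0\le k\le n$ and $0\le i,j\le n-k$, is the submatrix in rows $i+1,\dots,i+k$ and columns $j+1,\dots,j+k$. Its determinant is a *connected minor*. Empty blocks have determinant 1, count as invertible, and are distinguished by their position. A block is *interior* if $i,j\ge1$ and $i+k,\ j+k\le n-1$. There are fewer than $n^3/3$ interior blocks, and their determinants are the divisors of Dodgson's method.

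For an invertible block $B$, permute rows and columns so that
$$A=\begin{pmatrix}B&P\\Q&W\end{pmatrix},\qquad S=W-QB^{-1}P .$$
The *growth* of $B$ is
$$g(B)=\max\Big\{1,\ \|QB^{-1}\|,\ \|B^{-1}P\|,\ \sqrt{\|B^{-1}\|\,\|S\|}\Big\}, \tag{2}$$
with $g(B)=1$ for orders $0$ and $n$. Quantities of this kind are used in rank-revealing elimination [15].

We evaluate the following.

1. **The error of the determinant** (Theorem 2). Let $A$ and its interior blocks be invertible, and let $\varepsilon$ be small enough. The relative backward error is at most $Cn\varepsilon\sum g(B)$, where the sum is over the interior blocks.
2. **The error of the solution** (Theorem 3). Let all blocks be invertible with growth at most $g$, and let $\varepsilon$ be small enough. The relative error is at most $Cn^5g^3\operatorname{cond}(A)\,\varepsilon$.
3. **The loss on random matrices** (Theorem 4). For independent real entries, diagonals or antidiagonals with bounded densities and second moments, the loss is $O(\log n)$ digits with high probability.
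4. **The loss on arbitrary real matrices after random preprocessing** (Theorem 5). No assumption on the connected minors is needed. With high probability the determinant has relative backward error $n^{O(1)}\varepsilon$, provided this is at most 1.

All four rest on one observation. The rounding errors of a step can be reproduced exactly by six small changes of a larger matrix.

The proof uses some known notions. Non-crossing, or weakly separated, sets are due to Leclerc and Zelevinsky [11], and their exchanges are cluster mutations [12]. Four lists of vectors are a known source of solutions of Dodgson's recurrence [14]. The changes of the matrix, which we call tilts, were suggested by the Hamiltonian flows of minors for the Poisson bracket studied in [13]. Everything we need about these notions is proved below.

## 2. Dodgson's Algorithm

Let $d^k_{ij}$ be the determinant of the block $(k,i,j)$. The algorithm is based on the Desnanot–Jacobi identity
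$$d^{k+1}_{ij}\,d^{k-1}_{i+1,j+1}=d^k_{ij}\,d^k_{i+1,j+1}-d^k_{i,j+1}\,d^k_{i+1,j}. \tag{3}$$

An *$\varepsilon$-factor* is a number $e^z$ with $z\in\mathbb F$ and $|z|\le\varepsilon$. A *rounded run* starts from the exact layers $k=0,1$ and computes
$$\hat d^{k+1}_{ij}=\frac{\alpha\,\hat d^k_{ij}\,\hat d^k_{i+1,j+1}-\beta\,\hat d^k_{i,j+1}\,\hat d^k_{i+1,j}}{\hat d^{k-1}_{i+1,j+1}}. \tag{4}$$
Here $\alpha,\beta$ are arbitrary $\varepsilon$-factors, chosen anew in every step. We write $\hat d(A)=\hat d^n_{00}$ for the output. All our bounds hold for every choice of these factors.

Real floating-point arithmetic with unit roundoff $u\le1/6$, without overflow or underflow, fits this model with $\varepsilon=6u$. Indeed, each term of (4) suffers three roundings, and rounding the input adds at most two more. Complex arithmetic requires only a larger constant.

The second part of the algorithm finds the unknowns one at a time. Put $a^{(0)}=a$. For $t=0,\dots,n-1$ let $m=n-t$, and let $A_t$ be the block $(m,0,t)$. Let $M_t$ be obtained from $A_t$ by deleting the first column and appending $a^{(t)}$ as the last column. By Cramer's rule one computes
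$$\hat x_{t+1}=(-1)^{m-1}\alpha\,\frac{\hat d(M_t)}{\hat d(A_t)}.\tag{5}$$
One then substitutes this value and drops the last equation:
$$a^{(t+1)}_i=\alpha_i\,a^{(t)}_i-\beta_i\,a_{i,t+1}\,\hat x_{t+1},\qquad i=1,\dots,m-1. \tag{6}$$
Again $\alpha,\alpha_i,\beta_i$ are $\varepsilon$-factors. Minors which do not contain the last column of $M_t$ may be reused from earlier stages.

Let us see what the usual analysis gives. Propagate first-order bounds for the relative errors through (4) by the triangle inequality, and let $r_k$ be the smallest bound obtained in layer $k$. Since $|y|+|z|\ge|y-z|$, we get
$$r_{k+1}\ge 2r_k+r_{k-1}+\varepsilon .$$
Hence $r_n\ge c(1+\sqrt2)^n\varepsilon$ for every matrix. A better bound must use cancellation between the errors of neighboring minors.

## 3. The Growth of a Block

For an invertible block $B$ of a square matrix $A$ and a scale $s>0$, put
$$\Pi_s=\begin{pmatrix}sB^{-1}&-B^{-1}P\\ QB^{-1}&S/s\end{pmatrix},\qquad \gamma_s(B)=\sqrt{1+\|\Pi_s\|^2}.$$
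The subscripts "in" and "out" refer to the coordinates inside and outside the block. For every $\xi\in\mathbb F^n$, the matrix $\Pi_s$ sends $((A\xi)_{\rm in}/s,\ \xi_{\rm out})$ to $(\xi_{\rm in},\ (A\xi)_{\rm out}/s)$. Therefore $\gamma_s(B)$ is the least $\gamma$ such that
$$\|(\xi,\ A\xi/s)\|\le\gamma\,\|(\xi_{\rm out},\ (A\xi)_{\rm in}/s)\|\qquad\text{for all }\xi. \tag{7}$$
Conversely, (7) with a finite $\gamma$ implies that $B$ is invertible.

**Lemma 1.** *Let $A$ and its block $B$ be invertible, and let $g=g(B)$.*

*(a) If $B$ is not empty, then $\|B^{-1}\|\le2g/\sigma_n$ and $g\le2\|A\|\,\|B^{-1}\|$.*

*(b) We have $g\le\gamma_s(B)$ for all $s$, and $\gamma_s(B)\le4g$ for some $s\in[\sigma_n,\sigma_1]$.*

*(c) If $\|E\|\le\sigma_n/(12g)$, then the corresponding block of $A+E$ is invertible and has growth at most $8g$.*

*Proof.* (a) The first bound follows from
$$\begin{pmatrix}B^{-1}\\0\end{pmatrix}=A^{-1}\begin{pmatrix}\mathbf 1\\QB^{-1}\end{pmatrix}.$$
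The second follows from $\|A\|\|B^{-1}\|\ge1$ and $\|S\|\le\|A\|+\|A\|^2\|B^{-1}\|$.

(b) Each of the four parts of $\Pi_s$ has norm at most $\gamma_s(B)$, which gives the first claim. For the second claim, take $s=\sigma_1$ if $B$ is empty and $s=\sigma_n$ if $B=A$.

Otherwise let $s$ be the point of $[\sigma_n,\sigma_1]$ nearest to $s^*=\sqrt{\|S\|/\|B^{-1}\|}$. If $s\le s^*$, then $s\|B^{-1}\|\le g$. If $s>s^*$, then $s=\sigma_n$, and $s\|B^{-1}\|\le2g$ by (a). Similarly, $\|S\|/s\le g$ if $s\ge s^*$, and otherwise $s=\sigma_1$ and $\|S\|/s\le1+\|QB^{-1}\|\le2g$. Thus $\|\Pi_s\|\le3g$.

(c) Take $s$ from (b), and put $\gamma=4g$ and $e=\|E\|/s\le1/(3\gamma)$. Replacing $A$ by $A+E$ changes each of the two norms in (7) by at most $e\|\xi\|\le e\|(\xi,A\xi/s)\|$. So (7) holds for $A+E$ with the constant $\gamma(1+e)/(1-\gamma e)\le2\gamma$. Now apply the first claim of (b). ∎

## 4. Exchange Algorithms

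Let $X$ be a $D\times N$ matrix. For a set $I$ of $D$ column numbers, let $X_I$ be the submatrix with these columns in increasing order, and put $[I]=[I]_X=\det X_I$. Two such sets $I,L$ *cross* if there are four increasing numbers which lie alternately in $I\setminus L$ and $L\setminus I$, starting with either one.

Let $R$ be a set of $D-2$ columns, and let $j_1<j_2<j_3<j_4$ lie outside $R$. Write $R_{12}=R\cup\{j_1,j_2\}$, and so on. The three-term Plücker identity reads
$$[R_{13}][R_{24}]=[R_{12}][R_{34}]+[R_{14}][R_{23}]. \tag{8}$$

An *exchange algorithm* is a sequence of families $\mathcal F_0,\dots,\mathcal F_T$, each consisting of pairwise non-crossing sets. Step $t$ produces $\mathcal F_t$ from $\mathcal F_{t-1}$ by replacing one set $I$, the *divisor*, by a set $I'$. We require that $\{I,I'\}=\{R_{13},R_{24}\}$ for some $R,j_1,\dots,j_4$, and that the other four sets in (8) belong to $\mathcal F_{t-1}$.

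A rounded run starts from the values $v(L)=[L]_X$ for $L\in\mathcal F_0$. In each step it computes
$$v(I')=\frac{\alpha\,v(R_{12})\,v(R_{34})+\beta\,v(R_{14})\,v(R_{23})}{v(I)} \tag{9}$$
with $\varepsilon$-factors $\alpha,\beta$.

Different steps may have different natural scales, so we allow several systems of column weights. Let $\mathcal G$ be a set of positive diagonal $N\times N$ matrices such that
$$\operatorname{cond}(G^{-1}G')\le\chi\qquad\text{for all }G,G'\in\mathcal G .$$

**Theorem 1.** *Consider an exchange algorithm with $T\ge1$ steps. Suppose that every divisor $I$ is a union of at most $r$ intervals, that $X_I$ is invertible, and that*
$$\|(XG)_I^{-1}XG\|\le\kappa_I\qquad\text{for some }G\in\mathcal G\text{ depending on }I.$$
*Let $n_I$ be the number of steps in which $I$ is one of the six sets. With the sum and the maximum taken over the divisors, put*
$$\eta=10\,\varepsilon\sqrt r\,\chi\sum_I n_I\kappa_I,\qquad\text{and assume}\qquad \eta\max_I\kappa_I\le\tfrac14 .$$
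*Then no rounded run divides by zero. For every rounded run there is an $N\times N$ matrix $H$ such that*
$$\|G^{-1}HG-\mathbf 1\|\le\eta\qquad\text{for all }G\in\mathcal G,$$
$$v(L)=e^{\theta_L}\,[L]_{XH},\quad|\theta_L|\le10DT\varepsilon,\qquad\text{for all }L\in\mathcal F_T .$$

For the proof we introduce one operation. Let $Y$ be a $D\times N$ matrix with $Y_J$ invertible. Index the rows of $Z=Y_J^{-1}Y$ by the elements of $J$. Let $Z^<$ be obtained from $Z$ by keeping the entries $Z_{ij}$ with $i<j$ and replacing all others by zero. The *tilt of $Y$ at $J$* with parameter $w\ne0$ is the matrix
$$Y+(w-1)\,Y_JZ^<=Y(\mathbf 1+F). \tag{10}$$
Here $F$ has the rows of $(w-1)Z^<$ in the positions $J$, and zero rows elsewhere. In other words, the entries $Z_{ij}$ with $i<j$ are multiplied by $w$.

The following lemma is proved in the Appendix.

**Lemma 2.** *For non-crossing sets $J,L$ there are integers $0\le\lambda(J,L)\le D$, depending only on the sets, with the following properties.*

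*(a) A tilt at $J$ with parameter $w$ multiplies $[L]$ by $w^{\lambda(J,L)}$.*

*(b) If $J$ crosses none of the six sets in (8), then*
$$\lambda(J,R_{13})+\lambda(J,R_{24})=\lambda(J,R_{12})+\lambda(J,R_{34})=\lambda(J,R_{14})+\lambda(J,R_{23}).$$

*(c) Given step $t$ and $\varepsilon$-factors $\alpha,\beta$, one can attach $2\varepsilon$-factors $w_J$ to the six sets $J$ of the step so that the following holds. Let $Y_I$ be invertible, and let $Y'$ be the tilt of $Y$ at the divisor $I$ with parameter $w_I$. Then for $L\in\mathcal F_t$,*
$$[L]_{Y'}\prod_{J\ne I}w_J^{\lambda(J,L)}=\begin{cases}[L]_Y,&L\ne I',\\[4pt] \dfrac{\alpha[R_{12}]_Y[R_{34}]_Y+\beta[R_{14}]_Y[R_{23}]_Y}{[I]_Y},&L=I'.\end{cases}$$

By (a), the product in (c) is the effect of five further tilts. So six tilts together reproduce the errors of the step and leave all other stored minors unchanged.

*Proof of Theorem 1.* We follow the run with a matrix $Y=XH$, starting from $H=\mathbf 1$. In each step we take the six parameters of Lemma 2(c). We perform the tilt at $I$ first. Of the other five tilts, we perform those at sets which will be divisors later, and we only record the rest.

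A set $J$ with a recorded tilt stays in all later families, so it crosses none of their members. For such members $L$ put
$$\mu(L)=\prod w^{\lambda(J,L)},$$
where the product is over the tilts $(J,w)$ recorded so far. We claim that after step $t$
$$v(L)=\mu(L)\,[L]_Y\qquad\text{for all }L\in\mathcal F_t. \tag{11}$$

Suppose that this holds before a step. By Lemma 2(b),
$$\mu(I)\mu(I')=\mu(R_{12})\mu(R_{34})=\mu(R_{14})\mu(R_{23}).$$
Hence (9) equals $\mu(I')$ times the fraction in Lemma 2(c). After the tilt at $I$, each of the other five tilts multiplies $\mu(L)[L]_Y$ by $w_J^{\lambda(J,L)}$, whether it is performed or recorded. So Lemma 2(c) gives (11) after the step. At most $5T$ tilts are recorded, which gives the bound for $\theta_L$.

It remains to show that every performed tilt is defined, and to bound $H$. We prove by induction that $Y_J$ is invertible when a tilt at $J$ is due, and that the matrix $F$ in (10) satisfies
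$$\|G^{-1}FG\|\le5\varepsilon\sqrt r\,\chi\,\kappa_J\qquad\text{for all }G\in\mathcal G. \tag{12}$$
At most $n_J$ tilts are performed at $J$. If (12) holds for the earlier tilts, then the current $H$, which is the product of their matrices $\mathbf 1+F$, satisfies
$$\|G^{-1}HG-\mathbf 1\|\le e^{\eta/2}-1\le\eta\qquad\text{for all }G\in\mathcal G. \tag{13}$$
Here we used $\kappa_I\ge1$, which gives $\eta\le1/4$ and $\varepsilon\le1/40$.

Now take the matrix $G$ belonging to $J$. Put $Z_0=(XG)_J^{-1}XG$ and $\tilde H=G^{-1}HG$, so that $YG=(XG)_J\,Z_0\tilde H$. The matrix $(Z_0\tilde H)_J$ differs from the identity by at most $\kappa_J\eta\le1/4$. Therefore $Y_J$ is invertible, and
$$Z_1=(YG)_J^{-1}YG=(Z_0\tilde H)_J^{-1}Z_0\tilde H\qquad\text{satisfies}\qquad\|Z_1\|\le\tfrac43\cdot\tfrac54\,\kappa_J=\tfrac53\,\kappa_J .$$

Since $G$ is diagonal, the rows of $G^{-1}FG$ in the positions $J$ are those of $(w-1)Z_1^<$. Consider the rows belonging to one interval of $J$. As $(Z_1)_J=\mathbf 1$, in these rows $Z_1^<$ keeps exactly the columns to the right of the interval. Hence $\|Z_1^<\|\le\sqrt r\,\|Z_1\|$.

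Also $|w-1|\le3\varepsilon$. So $\|G^{-1}FG\|\le5\varepsilon\sqrt r\,\kappa_J$ for this $G$, and passing to another member of $\mathcal G$ costs at most the factor $\chi$. This proves (12), and with it (13) for the final $H$. Finally, $v(I)\ne0$ in each step by (11), because $Y_I$ is invertible. ∎

## 5. Evaluation of the Error of the Determinant

We first allow the matrix to be singular, because the numerator in (5) may vanish.

**Proposition.** *Let $M$ be an $m\times m$ matrix with $m\ge2$. Let $0<s_0\le s_1$ and $\chi=s_1/s_0$. Suppose that each interior block $B$ of $M$ is invertible and satisfies $\gamma_s(B)\le\gamma_B$ for some $s\in[s_0,s_1]$ depending on $B$. Put $K=\sum_B\gamma_B$, and assume $\varepsilon\chi K\max_B\gamma_B\le c$. Then no rounded run divides by zero, and*
$$\hat d(M)=e^\tau\det(M+E),\qquad\|E\|\le C\varepsilon Ks_1,\qquad|\tau|\le Cm\,\varepsilon\chi K .$$

*Proof.* **The larger matrix.** Let $e_1,\dots,e_m$ be the unit vectors. Let $X(M)$ be the $2m\times4m$ matrix whose columns are the following four lists, in this order:
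$$\binom{e_1}{0},\dots,\binom{e_m}{0};\quad\binom{0}{e_m},\dots,\binom{0}{e_1};\quad\binom{e_m}{0},\dots,\binom{e_1}{0};\quad\binom{Me_1}{e_1},\dots,\binom{Me_m}{e_m}.$$
To the block $B=(k,i,j)$ we attach the set $I(B)$ which consists of initial segments of the four lists, of lengths
$$i,\qquad m-j,\qquad m-i-k,\qquad j+k. \tag{14}$$
Expanding $[I(B)]$ along the columns from the first three lists leaves the determinant of $\begin{pmatrix}*&B\\ \mathbf 1_j&0\end{pmatrix}$. Thus $[I(B)]=\pm\det B$, with a sign which does not depend on $M$.

**Condensation is an exchange algorithm.** By (14), two of these sets cross exactly when the differences of their four lengths alternate strictly in sign. For the blocks $(k,i,j)$ and $(k',i',j')$, taken in a suitable order, this means
$$i'<i,\qquad j'<j,\qquad i+k<i'+k',\qquad j+k<j'+k' .$$
So the smaller block is interior and $k'\ge k+2$. If $k'=k+2$, the smaller block is the center of the larger one.

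Let $\mathcal F_0$ correspond to all blocks of orders 0 and 1. Compute the layers in increasing order, and let each new block replace its center. While layer $k+1$ is being computed, all blocks in the family have order at most $k+1$, and the interior ones have order at least $k-1$. No block is present together with its center. Hence all the families are non-crossing.

For the step (3), let $R$ have the lengths $i,\ m-j-1,\ m-i-k-1,\ j+k$, and let $j_1,\dots,j_4$ be the next columns in the four lists. The six sets correspond to blocks as follows.

| $R_{13}$ | $R_{24}$ | $R_{12}$ | $R_{34}$ | $R_{14}$ | $R_{23}$ |
|---|---|---|---|---|---|
| $(k-1,i+1,j+1)$ | $(k+1,i,j)$ | $(k,i+1,j)$ | $(k,i,j+1)$ | $(k,i+1,j+1)$ | $(k,i,j)$ |

Thus (8) becomes (3), up to the signs of the two products on the right. These products are linearly independent polynomials, since only one of them involves the entry in position $(i+1,j+1)$. So the signs must agree with those in (3). Consequently a rounded run (4), with the fixed signs attached to its values, is a rounded run (9).

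**The weights.** Let $G_s$ multiply the second and fourth lists by $1/s$, and let $\mathcal G=\{G_s:s_0\le s\le s_1\}$. Then $\operatorname{cond}(G_s^{-1}G_{s'})\le\chi$, and
$$X(M)\,G_s=\begin{pmatrix}\mathbf 1&0\\0&s^{-1}\mathbf 1\end{pmatrix}X(M/s). \tag{15}$$
We claim that for $I=I(B)$
$$\|X(M/s)_I^{-1}X(M/s)\|\le4\gamma_s(B). \tag{16}$$

Given $y\in\mathbb F^{4m}$, let $y'$ be the vector supported on $I$ with $X(M/s)y'=X(M/s)y$. Split $y=(y_1,y_2,y_3,y_4)$ according to the lists, and index each part by the subscript of the unit vector $e_l$. Do the same for $y'$. With $\xi=y_4'-y_4$, the equations are
$$y_1'+y_3'=y_1+y_3-M\xi/s,\qquad y_2'=y_2-\xi,\qquad y_4'=y_4+\xi .$$

The support of $y'$ gives $\xi_l=(y_2)_l$ for $l\le j$ and $\xi_l=-(y_4)_l$ for $l>j+k$. It also gives $(M\xi)_{\rm in}/s=(y_1+y_3)_{\rm in}$. By (7),
$$\|(\xi,M\xi/s)\|\le\sqrt2\,\gamma_s(B)\|y\| .$$
The vectors $y_1'$ and $y_3'$ have disjoint supports. Hence
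$$\|y'\|=\|(y_1'+y_3',\,y_2',\,y_4')\|\le\big(\sqrt2+2\gamma_s(B)\big)\|y\|,$$
which proves (16).

By (15) and (16), Theorem 1 applies to $X(M)$ with $r=4$, $\kappa_I=4\gamma_B$ and $n_I\le6$. Here $\eta\le480\,\varepsilon\chi K$ and $T\le K$.

**The return to $M$.** The set $L=I(M)$ consists of the second and fourth lists. Take $s=s_0$ and $\tilde H=G_s^{-1}HG_s$. By (15),
$$[L]_{X(M)H}=s^m\,[L]_{X(M/s)\tilde H}.$$
After the second list is reversed, the columns $L$ of $X(M/s)\tilde H$ form a matrix
$$\begin{pmatrix}F_1+(M/s)F_2&\ F_3+(M/s)(\mathbf 1+F_4)\\ \mathbf 1+F_5&\ \mathbf 1+F_6\end{pmatrix},\qquad\|F_i\|\le2\eta .$$
Put $\Phi=(\mathbf 1+F_5)^{-1}(\mathbf 1+F_6)$, $F_7=F_4-F_2\Phi$ and $F_8=F_3-F_1\Phi$. Elimination with the lower left part gives
$$[L]_{X(M)H}=\pm\det(\mathbf 1+F_5)\,\det(\mathbf 1+F_7)\,\det\big(M+s_0F_8(\mathbf 1+F_7)^{-1}\big),$$
with the same sign as for $H=\mathbf 1$. Take $E=s_0F_8(\mathbf 1+F_7)^{-1}$, so that $\|E\|\le C\eta s_0\le C\varepsilon Ks_1$. The first two determinants and $e^{\theta_L}$ together form $e^\tau$, where $|\tau|\le Cm\eta+20mT\varepsilon$. ∎

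**Theorem 2.** *Let $A$ and all its interior blocks be invertible. Let $\Gamma$ be the sum and $g_0$ the maximum of $g(B)$ over the interior blocks. Assume $n\Gamma g_0\operatorname{cond}(A)\,\varepsilon\le c$. Then no rounded run divides by zero, and*
$$\left|\frac{\hat d(A)}{\det A}-1\right|\le Cn\Gamma\operatorname{cond}(A)\,\varepsilon .$$
*Moreover,*
$$\hat d(A)=\det(A+E)\qquad\text{with}\qquad\|E\|\le Cn\Gamma\varepsilon\,\|A\| .$$

*Proof.* By Lemma 1(b), the Proposition applies with $s_0=\sigma_n$, $s_1=\sigma_1$ and $\gamma_B=4g(B)$. It gives
$$\hat d(A)/\det A=e^\tau\det(\mathbf 1+A^{-1}E_1),\qquad\|A^{-1}E_1\|\le C\Gamma\operatorname{cond}(A)\,\varepsilon .$$
Together with the bound for $\tau$, this proves the first claim.

Now write $\hat d(A)=(1+\zeta)\det A$. In a singular value decomposition of $A$, multiply $\sigma_n$ by $1+\zeta$. The resulting matrix has determinant $\hat d(A)$ and lies at distance $|\zeta|\sigma_n$ from $A$. ∎

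Two examples show which factors are needed in the model (4). First, let
$$A=\begin{pmatrix}1&1&0\\1&t&1\\0&1&1\end{pmatrix},\qquad0<t\le\tfrac12 .$$
Here $\det A=t-2$, the condition number is bounded, and $\Gamma$ has order $1/t$. The single factor $\alpha=e^\varepsilon$ in the last step changes the result by $(e^\varepsilon-1)(1-t)^2/t\ge\varepsilon/(4t)$. So $\Gamma$ cannot be replaced by a smaller power of $\Gamma$.

Second, take $\alpha=\beta=e^\varepsilon$ in every step. Then $\hat d(A)=e^{\varepsilon n(n-1)/2}\det A$ whenever the run is defined. So a power of $n$ is also needed.

## 6. Evaluation of the Error of the Solution

**Theorem 3.** *Let all blocks of $A$, including $A$ itself, be invertible and have growth at most $g$. Assume $n^5g^3\operatorname{cond}(A)\,\varepsilon\le c$. Then for every right-hand side the algorithm (4)–(6) does not divide by zero, and*
$$\|\hat x-x\|\le Cn^5g^3\operatorname{cond}(A)\,\varepsilon\,\|x\| .$$

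*Proof.* The algorithm is homogeneous, so we may assume $\|A\|=1$. Put $\chi=\operatorname{cond}(A)$ and $\zeta=n^4g^2\chi\varepsilon$. Let $y=y^{(t)}=A_t^{-1}a^{(t)}$ be the exact solution of the system which is actually present at stage $t$. We first show that
$$|\hat x_{t+1}-y_1|\le C\zeta\|y\| . \tag{17}$$

For $m=1$ this is clear, so let $m\ge2$. The last column of $M_t$ enters no divisor, and for fixed $\varepsilon$-factors $\hat d(M_t)$ is linear in this column. Thus we may assume $\|y\|=1$.

Every interior block $B$ of $A_t$ or $M_t$ is a block of $A$. Its matrix $\Pi_s$ relative to $A_t$ is a submatrix of the one relative to $A$. Relative to $M_t$, it is such a submatrix with one more column. This column consists of entries of
$$\begin{pmatrix}-y_{\rm in}-B^{-1}Py_{\rm out}\\ Sy_{\rm out}/s\end{pmatrix},$$
where $y$ is extended by zeros to a vector in $\mathbb F^n$. So in both cases $\gamma_s(B)$ is at most three times its value relative to $A$.

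By Lemma 1(b), the Proposition applies to both matrices with $s_0=1/\chi$, $s_1=1$ and $\gamma_B=12g$. Lemma 1(a) gives $\|A_t^{-1}\|\le2g\chi$. In both cases we obtain $|\tau|\le C\zeta$ and $\|A_t^{-1}E\|\le C\zeta/n$.

The matrix $A_t^{-1}M_t=(e_2,\dots,e_m,y)$ has columns of norm 1 and determinant $(-1)^{m-1}y_1$. By multilinearity and Hadamard's inequality, adding a matrix of norm $\delta$ changes this determinant by at most $(1+\delta)^m-1$. The same holds for the identity matrix. Therefore
$$\frac{\hat d(M_t)}{\det A_t}=(-1)^{m-1}y_1+O(\zeta),\qquad\frac{\hat d(A_t)}{\det A_t}=1+O(\zeta),$$
and (17) follows.

Next let $h=(a_{1,t+1},\dots,a_{m-1,t+1})^T$. By (6),
$$y^{(t+1)}-(y_2,\dots,y_m)^T=(y_1-\hat x_{t+1})\,A_{t+1}^{-1}h+A_{t+1}^{-1}f,\qquad\|f\|\le C\varepsilon\|y\| .$$
The vector $A_{t+1}^{-1}h$ is a column of $B^{-1}P$ for $B=A_{t+1}$, so its norm is at most $g$. Also $\|A_{t+1}^{-1}\|\le2g\chi$. Hence the right side has norm at most $Cg\zeta\|y\|$.

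Put $z^{(t)}=(\hat x_1,\dots,\hat x_t,y^{(t)})$, so that $z^{(0)}=x$ and $z^{(n)}=\hat x$. We have shown that $\|z^{(t+1)}-z^{(t)}\|\le Cg\zeta\|z^{(t)}\|$. Since $ng\zeta\le c$,
$$\|\hat x-x\|\le\big((1+Cg\zeta)^n-1\big)\|x\|\le Cng\zeta\|x\| .\qquad∎$$

## 7. Evaluation of the Algorithm on Random Matrices

Call a real square matrix *$\rho$-random* in either of the following cases:

- its entries are independent and have densities at most $\rho$;
- it is a Hankel or Toeplitz matrix, and the values on its antidiagonals, respectively diagonals, are independent and have densities at most $\rho$.

The means are arbitrary, so random perturbations of a fixed matrix of the same type are included. Every nonempty block of a $\rho$-random matrix is $\rho$-random. In the Hankel and Toeplitz cases equal minors need to be computed only once, and condensation then finds the determinant in $O(n^2)$ operations.

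**Theorem 4.** *Let $A$ be $\rho$-random with $\rho\ge1$, and let its entries have second moments at most 1. Let $0<p<1$, and suppose that*
$$\delta=(n\rho/p)^C\varepsilon\le1 .$$
*With probability at least $1-p$, the following holds for all right-hand sides and all rounding errors. Dodgson's algorithm does not divide by zero, and it returns $\det A$ and $x$ with relative errors at most $\delta$.*

For fixed $\rho$ and $p=1/n$ the loss is $O(\log n)$ digits. By the second example of Section 5, this order is best possible in the model (4).

We need a bound for the least singular value. Its proof is an averaging argument in the manner of Wegner [16]. For Hankel and Toeplitz matrices, a related deterministic fact is Rump's theorem that the structured and unstructured distances to singularity agree [17].

**Lemma 3.** *The least singular value $\sigma$ of a $\rho$-random $k\times k$ matrix $B$ satisfies $\Pr(\sigma\le t)\le2k^2\rho t$ for all $t>0$.*

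*Proof.* Reversing the columns reduces the Toeplitz case to the Hankel case. Write $B=\sum_l h_lE_l$, where the $h_l$ are the independent parameters and the $E_l$ are matrices of zeros and ones. In both remaining cases $\sum_l\operatorname{rank}E_l=k^2$.

The function $\sigma(h)$ is Lipschitz, and $\det B$ is a nonzero polynomial in $h$. So almost surely $\sigma$ is positive and differentiable. At such a point, choose unit vectors $u,v$ with $Bv=\sigma u$. We have $\sigma(h')\le\|B(h')v\|$ for all $h'$, with equality at $h'=h$. Hence $\partial\sigma/\partial h_l=u^TE_lv$. We claim that
$$\sum_l|\partial\sigma/\partial h_l|\ge1 . \tag{18}$$

For independent entries the sum is $\|u\|_1\|v\|_1\ge1$. A Hankel matrix is symmetric, so we can choose $u=\pm v$. The numbers $v^TE_lv$ are then the coefficients of the polynomial $(\sum_iv_iz^i)^2$. The sum of their absolute values is at least $\max_{|z|=1}|\sum_iv_iz^i|^2$, and this is at least 1 by Parseval's identity. This proves (18).

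By (18),
$$\Pr(\sigma\le t)\le\sum_l\mathbb E\big(1_{\{0<\sigma\le t\}}\,|\partial\sigma/\partial h_l|\big).$$
Fix all parameters except $h_l$. By the area formula for Lipschitz functions, the conditional expectation of the $l$-th term is at most $\rho\int_0^t\nu(s)\,ds$. Here $\nu(s)$ is the number of values of $h_l$ with $\sigma=s$. These values are roots of
$$\det\begin{pmatrix}s\mathbf 1&B\\B^T&s\mathbf 1\end{pmatrix},$$
which is a polynomial in $h_l$ of degree at most $2\operatorname{rank}E_l$. It can vanish identically only if $s$ is a singular value of $B$ at $h_l=0$. So $\nu(s)\le2\operatorname{rank}E_l$ for all but finitely many $s$. Summing over $l$ proves the lemma. ∎

*Proof of Theorem 4.* By Markov's inequality for the squared Frobenius norm, $\|A\|\le n\sqrt{2/p}$ with probability at least $1-p/2$. There are at most $n^3$ nonempty blocks. By Lemma 3, with probability at least $1-p/2$ they are all invertible and satisfy $\|B^{-1}\|\le4n^5\rho/p$.

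When both events occur, Lemma 1(a) shows that $\operatorname{cond}(A)$ and all $g(B)$ are at most $12n^6\rho\,p^{-3/2}$. Now apply Theorems 2 and 3. Since $n\ge2$, all constants are absorbed by enlarging the exponent $C$. ∎

## 8. Evaluation of the Algorithm on Arbitrary Matrices

As is pointed out in [3], Dodgson's algorithm cannot treat a matrix with a vanishing interior minor. Over $\mathbb R$, random preprocessing removes this restriction and also makes all growths small.

Let $U,V$ be independent and uniformly distributed in $SO(n)$. The *rotated algorithm* applies Dodgson's algorithm to the system $(UAV)x'=Ua$. It returns the computed determinant and the vector $V\hat x'$. In forming $UAV$, $Ua$ and $V\hat x'$ we allow arbitrary errors of relative norm at most $n^3\varepsilon$. This covers the usual way of computing these products.

**Theorem 5.** *Let $A$ be a real $n\times n$ matrix, and let $0<p<1$.*

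*(a) Let $A$ be nonsingular, and suppose that $\delta=(n/p)^C\operatorname{cond}(A)\,\varepsilon\le1$. With probability at least $1-p$, for all right-hand sides and all rounding errors, the rotated algorithm returns $\det A$ and $x$ with relative errors at most $\delta$.*

*(b) Let $A\ne0$ be arbitrary, and suppose that $0<\delta=(n/p)^C\varepsilon\le1$. Add to the entries independent numbers uniformly distributed between $\pm\delta\|A\|/(2n)$, and run the rotated algorithm. With probability at least $1-p$, for all rounding errors, the computed determinant equals $\det(A+E)$ for some $E$ with $\|E\|\le\delta\|A\|$.*

The main point is that the following bound does not depend on $\operatorname{cond}(A)$.

**Lemma 4.** *If $A$ is real and nonsingular, then with probability at least $1-p$ all blocks of $UAV$ are invertible and have growth at most $n^8/p$.*

*Proof.* Let $1\le k\le n-1$. Consider two minors of order $k$ of $UAV$, not necessarily connected, which have the same columns and differ in one row. Their ratio depends only on the span of these $k$ columns of $UAV$. For fixed $V$, this span is a uniformly distributed subspace. So we may replace the columns by a standard Gaussian $n\times k$ matrix.

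Given the $k-1$ common rows, the two minors are then independent centered normal variables with the same variance, which is almost surely positive. So they are almost surely nonzero, and their ratio has the standard Cauchy distribution. Its absolute value exceeds $t$ with probability at most $1/t$. The same holds for two minors which differ in one column.

Let $B$ be a block of order $k$. Choose one row and one column of $B$, and one row and one column outside $B$. Let $B_1$, $B_2$ and $B_{12}$ be obtained from $B$ by exchanging the two rows, the two columns, and both. Consider all the ratios
$$\det B_1/\det B,\qquad\det B_2/\det B,\qquad\det B_{12}/\det B_1 .$$
There are at most $n^4$ of them for each block, and at most $n^3$ blocks. So with probability at least $1-p$ they all have absolute value at most $t=n^7/p$.

Up to sign, the ratios of the first two kinds are the entries of $QB^{-1}$ and $B^{-1}P$. So these matrices have norm at most $nt$.

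Let $B^-$ be $B$ without the chosen inner row and column. Let $B^+$ be $B$ bordered by the chosen outer row and column. Identity (3), applied to $B^+$ with its rows and columns permuted, gives
$$|\det B^-\det B^+|\le|\det B\det B_{12}|+|\det B_1\det B_2|\le2t^2|\det B|^2 .$$
Up to sign, $\det B^-/\det B$ is an arbitrary entry of $B^{-1}$, and $\det B^+/\det B$ is an arbitrary entry of $S$. Hence $\|B^{-1}\|\|S\|\le2k(n-k)t^2\le n^2t^2$. By (2), $g(B)\le nt$. ∎

*Proof of Theorem 5.* (a) Suppose that the event of Lemma 4 occurs, and let $\hat A$ be the computed matrix $UAV$. For large $C$ its error is at most $\sigma_np/(12n^8)$. By Lemma 1(c), all blocks of $\hat A$ are invertible and have growth at most $8n^8/p$. Also $\operatorname{cond}(\hat A)\le2\operatorname{cond}(A)$.

So Theorems 2 and 3 apply to $\hat A$, and they give relative errors at most $(n/p)^{O(1)}\operatorname{cond}(A)\,\varepsilon$. The errors in the three products change the determinant and the solution by further relative amounts $O(n^4\operatorname{cond}(A)\,\varepsilon)$. Since $\det(UAV)=\det A$, this proves (a). Call the exponent obtained $C_0$.

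(b) Assume $\|A\|=1$, and let $A'$ be the perturbed matrix. Then $\|A'-A\|\le\delta/2$, and $A'$ is $\rho$-random with $\rho=n/\delta$. By Lemma 3, with probability at least $1-p/2$ its least singular value is at least $\delta p/(4n^3)$. In that case $\operatorname{cond}(A')\le6n^3/(\delta p)$.

If $C$ is large enough compared with $C_0$, then (a) applies to $A'$ with $p/2$ in place of $p$. The output is then $(1+\zeta)\det A'$, where
$$|\zeta|\le(2n/p)^{C_0}\operatorname{cond}(A')\,\varepsilon .$$
Multiply the least singular value of $A'$ by $1+\zeta$. The resulting matrix has the output as its determinant, and its distance from $A'$ is at most $(2n/p)^{C_0}\varepsilon\|A'\|\le\delta/2$. ∎

## Conclusion

Under the stated conditions on $\varepsilon$, each divisor of Dodgson's algorithm contributes one term to the bound for the backward error, and these terms are added. The exponential growth predicted by step-by-step estimates therefore does not occur when the growths and the condition number are polynomially bounded. On the random matrices of Section 7, and on arbitrary real matrices after the preprocessing of Section 8, $O(\log n)$ guard digits give, with high probability, the accuracy guaranteed by a stable elimination method.

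We have not optimized the powers of $n$, and we do not claim that condensation should replace elimination with pivoting. Rounded division of polynomials with real coefficients is not covered by our model.

## Appendix: Foundation of the Tilt Identities

We prove Lemma 2.

**(a)** Let $J,L$ be non-crossing. For a bijection $\pi:J\setminus L\to L\setminus J$, let $\lambda(J,L)$ be the number of $i$ with $i<\pi(i)$.

This number does not depend on $\pi$. Indeed, list the elements of the two differences in increasing order. Since the sets do not cross, the list consists of at most three runs of elements of the same difference. So one of the differences is a single run, and each element of the other lies either before or after that whole run. Whether a pair $(i,\pi(i))$ is counted therefore depends only on its member in the other difference.

For $Z=Y_J^{-1}Y$, the ratio $[L]_Y/[J]_Y$ is, up to a fixed sign, the minor of $Z$ in the rows $J\setminus L$ and the columns $L\setminus J$. The tilt leaves $Y_J$ unchanged, and it multiplies every term of this minor by $w^{\lambda(J,L)}$. This proves (a).

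Passing to the inverse bijection also gives
$$\lambda(J,L)+\lambda(L,J)=|J\setminus L|=|L\setminus J| . \tag{19}$$

**(b)** Call the three sums $l_0,l_1,l_2$. Put $P_1=[R_{12}][R_{34}]$ and $P_2=[R_{14}][R_{23}]$. Identity (8) holds both before and after a tilt at $J$. By (a),
$$(w^{l_0}-w^{l_1})P_1+(w^{l_0}-w^{l_2})P_2=0$$
whenever $Y_J$ is invertible, and hence for all $Y$.

The polynomials $P_1$ and $P_2$ are linearly independent. Indeed, a generic matrix with equal columns $j_1,j_2$ has $P_1=0\ne P_2$, and a generic matrix with equal columns $j_2,j_3$ has $P_2=0\ne P_1$. Hence $l_0=l_1=l_2$.

**(c)** Let $L\in\mathcal F_t$ and $L\ne I'$. Then $L$ belongs to both $\mathcal F_{t-1}$ and $\mathcal F_t$, so it crosses none of the six sets. The three pairs of sets in (8) have the same union, counted with multiplicity. So the sum of $|J\setminus L|$ over a pair is the same for all three pairs. By (19) and (b), the three numbers
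$$\lambda(I,L)+\lambda(I',L),\qquad\lambda(R_{12},L)+\lambda(R_{34},L),\qquad\lambda(R_{14},L)+\lambda(R_{23},L)$$
are equal.

Attach a parameter $w_1$ to $R_{12}$ and $R_{34}$, a parameter $w_2$ to $R_{14}$ and $R_{23}$, and the parameter $w_0=(w_1w_2)^{-1}$ to $I$ and $I'$. The total factor by which $[L]$ is multiplied is a power of $w_0w_1w_2=1$. This proves the first case of (c).

For the second case we need $\lambda$ for sets which differ in one element. It equals 1 if the removed element is smaller than the added one, and 0 otherwise. This gives the following table.

| $J$ | $R_{12}$ | $R_{34}$ | $R_{14}$ | $R_{23}$ |
|---|---|---|---|---|
| $\lambda(R_{13},J)$ | 0 | 1 | 1 | 1 |
| $\lambda(J,R_{24})$ | 1 | 0 | 1 | 1 |
| $\lambda(R_{24},J)$ | 0 | 1 | 0 | 0 |
| $\lambda(J,R_{13})$ | 1 | 0 | 0 | 0 |

Put $q=1$ if $I=R_{13}$, and $q=-1$ if $I=R_{24}$. The tilt at $I$ leaves $[I]$ unchanged, multiplies $P_1$ by $w_0$, and multiplies $P_2$ by $w_0^{1+q}$. The other five sets contribute the factor $w_1w_2^{1+q}$ for $L=I'$. By (8), the left side in (c) equals
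$$w_1w_2^{1+q}\,\frac{w_0P_1+w_0^{1+q}P_2}{[I]_Y}=\frac{w_2^{\,q}P_1+w_1^{-q}P_2}{[I]_Y},$$
where $P_1,P_2$ are evaluated at $Y$. It remains to choose $w_2=\alpha^q$ and $w_1=\beta^{-q}$. Then $w_0=(\beta/\alpha)^q$, and all six parameters are $2\varepsilon$-factors. ∎
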